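# Hájek Dominance and Jackknife Inference for Fully Grown Random Forests: The Exact Subsample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard errors for subsampled forests are usually justified by showing that the Hájek projection dominates the variance. This has been verified for honest or non-adaptive trees, and assumed for the greedy trees used in practice. We verify it for every fully grown axis-aligned tree with midpoint cuts, however the splits depend on the responses. In dimension $p$, the Hájek projection of a tree grown on $s$ observations has variance of order at least $(\log s)^{-(p-1)}$ at most test points. For bounded responses and $s=o(n/(\log n)^{p-1})$, it follows that at most test points the forest is asymptotically normal about its mean and the jackknife is ratio-consistent. This range is exact: beyond it there is a forest for which the jackknife fails. No honesty, balance or smoothness condition is imposed, so the results cover unmodified CART trees for regression and classification.

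**Keywords:** Jackknife, random forests, generalized U-statistics, Hájek projection, adaptive splitting.

## 1 Introduction

A forest grown on subsamples is a generalized U-statistic, and inference for such statistics rests on one hypothesis: the first Hoeffding projection must not be too small. Peng, Coleman and Mentch [14] derive asymptotic normality from it. Juergens [9] shows that, together with a law of large numbers for the squared projection, it makes the ordinary jackknife consistent. He verifies it for distributional nearest neighbors (DNN) with $s=o(n)$, and names its verification as the main remaining task for forests.

The obstacle is that a greedy tree uses each response twice. An observation supplies the prediction in its own leaf, but it also moves the splits and so changes predictions elsewhere. The second effect has no sign and could cancel the first. Honest trees remove it by changing the algorithm.

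We show that for fully grown trees this cancellation is impossible at most test points, whatever the splitting rule. The projection variance is at least $c(\log s)^{-(p-1)}$, and this order cannot be improved. For bounded responses we obtain an exact threshold. Among subsample sizes with $s\to\infty$ and $s=o(n)$, the jackknife is ratio-consistent at most test points for every fully grown forest if and only if
$$s=o\big(n/(\log n)^{p-1}\big).$$
When $p=1$ such a forest is the DNN estimator, and the display reduces to the range in [9].

The proof never analyzes a splitting criterion. It uses a geometric fact: in any tree partition, leaves of the same shape occur in clusters. The shapes and approximate positions of the leaves therefore carry a bounded amount of information per typical leaf. That is too little to steer many leaves toward unusual configurations of the data.

As an application, we obtain jackknife confidence intervals for subsampled forests of Breiman's unmodified trees [2]. As in [13, 14], the intervals cover the expected prediction. We do not bound its distance from the regression function.

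### Related Literature

The first strand treats ensembles as U-statistics [7] and assumes a condition on the projection. It includes the limit theorems of [13, 14] and the variance estimators of [9, 15]. Jackknife standard errors for forests were studied in [22]. The unbiased estimator of [24] is shown to be ratio-consistent for $s=o(\sqrt n)$, under conditions on the kernel.

The second strand verifies the condition when the responses averaged in a leaf do not choose the splits. Lin and Jeon [10] identified the order $(\log s)^{-(p-1)}$ for non-adaptive forests. The closest result to ours is that of Wager and Athey [21]. For honest regular trees they prove a projection bound of order $(\log s)^{-p}$ at a fixed test point, and deduce normality for $s=o(n/(\log n)^p)$. Other normal limits for honest or non-adaptive forests appear in [12, 14, 18, 20]. We drop honesty and regularity and reach the exact threshold. In exchange we exclude a small set of test points, which Remark 1 shows to be unavoidable.

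The third strand allows adaptive splits but asks other questions: consistency [17], uniform concentration for large leaves [23], and the effect of interpolation [1].

Several of our tools are borrowed. The sum over dyadic boxes of equal volume is modeled on Roth's method in discrepancy theory [16]. Lemma A.1 is a standard decomposition of trees, as in [6]. Lemma A.3 follows the pattern of bounds for greedy lattice animals [3], Lemma A.5 is a sample compression argument [11], and Lemma B.1 is a dyadic form of Solyanik's estimate [19].

### Notation

The observations $Z_i=(X_i,Y_i)$ are i.i.d. with law $P$. We write $\mu(x)=\mathbb E[Y\mid X=x]$ and $\varepsilon=Y-\mu(X)$. The Lebesgue measure of $A$ is $|A|$, and $\rightsquigarrow$ denotes weak convergence. Constants $c,C>0$ may change from line to line. They depend only on $P$, $p$ and stated exponents, and never on the splitting rule.

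### Paper Organization

Section 2 defines the forests, Section 3 states the three theorems, and Section 4 applies them to CART. Appendix A develops the geometry of tree partitions. Appendix B proves the projection bound, and Appendix C proves both directions of the threshold.

## 2 Fully Grown Forests as Generalized U-Statistics

**Assumption 1 (Data-Generating Process).** The dimension $p\ge2$ is fixed, and the following hold.

1. $X$ has a density on $[0,1]^p$ with $0<f_-\le f\le f_+<\infty$.
2. $\sup_u\mathbb E[|Y|^q\mid X=u]<\infty$ for some $q>2$.
3. $\operatorname{Var}(Y\mid X)>0$ almost surely.

The response may be discrete, and $\mu$ need not be continuous.

**Definition 2.1 (Fully Grown Tree).** Start with the node $[0,1]^p$ and $s$ observations. Split each node that holds at least two observations along one coordinate, midway between two consecutive values of that coordinate within the node. The two observations with these values are the *pins* of the split. The process ends with leaves $R_1,\dots,R_s$, where $X_k\in R_k$.

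A *rule* is any measurable choice of such a tree from the unordered observations and an independent seed $\omega$. It may depend on $s$ and on $P$. Its prediction is
$$h_s(x)=\sum_{k=1}^sY_k\,\mathbf 1\{x\in R_k\}.$$

**Definition 2.2 (Forest and Jackknife).** The forest $U(x)$ averages $N$ trees. Each uses its own seed and an independent, uniformly chosen subset of $s$ of the $n$ observations. We allow $N=\infty$, meaning the expectation over subsets and seeds. Let $U_{-i}(x)$ average the trees that omit observation $i$, with $U_{-i}=U$ if there are none. Set
$$\sigma_n^2(x)=\operatorname{Var}U(x),\qquad \hat\sigma_{JK}^2(x)=\frac{n-1}{n}\sum_{i=1}^n\big(U_{-i}(x)-U(x)\big)^2 .$$

The mean, the first projection and its variance are
$$\theta_s(x)=\mathbb E h_s(x),\qquad h_s^{(1)}(x;Z_1)=\mathbb E[h_s(x)\mid Z_1]-\theta_s(x),\qquad \zeta_s^1(x)=\mathbb E\,h_s^{(1)}(x;Z_1)^2 .$$
The Hájek projection of one tree has variance $s\zeta_s^1(x)$. For $s=o(n)$, the dominance condition of [9, 14] reads
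$$\frac sn\cdot\frac{\operatorname{Var}h_s(x)}{s\zeta_s^1(x)}\longrightarrow0. \tag{2.1}$$

**Definition 2.3 (Most Test Points).** A limit statement holds *at most test points* if there are deterministic sets $\mathcal X_n\subset[0,1]^p$ with $|\mathcal X_n|\to1$ such that it holds along every sequence $x_n\in\mathcal X_n$.

## 3 Hájek Dominance and Consistent Variance Estimation

The main theorem bounds both parts of the variance ratio in (2.1), uniformly over rules.

**Theorem 3.1 (First Projection of a Fully Grown Tree).** *Let Assumption 1 hold, and fix $\eta\in(0,1)$ and $q'\in(2,q)$. There are $c_\eta>0$ and $s_\eta$ such that, for every $s\ge s_\eta$ and every rule,*
$$s\,\zeta_s^1(x)\ge\frac{c_\eta}{(\log s)^{p-1}}\qquad\text{and}\qquad\mathbb E|h_s(x)|^{q'}\le\frac1{c_\eta}$$
*for all $x$ outside a set of measure at most $\eta$.*

The proof is in Appendix B.

**Remark 1.** The exceptional set cannot be removed. Let $X$ be uniform and $Y$ an independent fair sign. Any observation that is minimal in the coordinatewise order can be given the leaf containing the origin, by cutting just above it in each coordinate. Let the rule choose such an observation with $Y=1$ whenever one exists.

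The number of minimal observations is at least the number of records in a random permutation, which is a sum of independent Bernoulli$(1/i)$ variables. Hence $\mathbb P(h_s(0)=-1)\le\prod_{i\le s}(1-\frac1{2i})\le s^{-1/2}$, and $s\zeta^1_s(0)\le4s^{-1/2}$.

**Theorem 3.2 (Normality and Jackknife Consistency).** *Let Assumption 1 hold, let $s\to\infty$, and let $N/(n(\log s)^{p-1})\to\infty$. Suppose that either*

1. *$Y$ is bounded and $s(\log s)^{p-1}=o(n)$; or*
2. *$s(\log s)^\gamma=O(n)$ for some $\gamma>(p-1)q/(q-2)$.*

*Then for every rule, at most test points, condition (2.1) holds and*
$$\frac{\hat\sigma_{JK}^2(x)}{\sigma_n^2(x)}\xrightarrow{\ \mathbb P\ }1,\qquad\frac{U(x)-\theta_s(x)}{\hat\sigma_{JK}(x)}\rightsquigarrow\mathcal N(0,1).$$

The proof is in Appendix C.1. The growth condition in case 1 is equivalent to $s=o(n/(\log n)^{p-1})$. The next theorem shows that it cannot be relaxed.

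**Theorem 3.3 (Necessity of the Threshold).** *Let $X$ be uniform on $[0,1]^p$, let $Y$ be an independent fair sign, and let $N=\infty$. There is a rule with the following property. Whenever $s=o(n)$ and $\liminf s(\log s)^{p-1}/n>0$, there are sets $\mathcal X_n$ with $\liminf|\mathcal X_n|>0$ such that, for all $x_n\in\mathcal X_n$,*
$$\liminf_{n\to\infty}\ \mathbb P\big(\hat\sigma_{JK}^2(x_n)>2\sigma_n^2(x_n)\big)>0 .$$
*If moreover $s(\log s)^{p-1}/n\to\infty$, then*
$$\frac{U(x_n)-\theta_s(x_n)}{\hat\sigma_{JK}(x_n)}\rightsquigarrow\frac{1-G^2}{2|G|},\qquad G\sim\mathcal N(0,1).$$

The proof is in Appendix C.2. In the second case a nominal 95% interval has limiting coverage of about 81%.

## 4 Application to Breiman's Trees

A CART tree in Breiman's forest draws a random set of coordinates at each node. Among their midpoint cuts, it takes one that most reduces the squared error or the Gini impurity. When grown fully, it stops only at nodes whose responses are all equal. Splitting such nodes further does not change the prediction, so this is a rule in the sense of Definition 2.1.

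These trees tend to cut near the edge of a node [8], so they need not satisfy the balance conditions of earlier work. Theorem 3.2 requires none.

**Corollary 4.1 (Confidence Intervals for CART Forests).** *Consider fully grown CART trees with any number of candidate coordinates per split. Let the conditions of Theorem 3.2 hold, and let $X_0$ be an independent test point with a density. Then*
$$\mathbb P\Big(|U(X_0)-\theta_s(X_0)|\le z_{1-\alpha/2}\,\hat\sigma_{JK}(X_0)\Big)\longrightarrow1-\alpha ,$$
*where $z_{1-\alpha/2}$ is the standard normal quantile.*

*Proof.* Coverage converges uniformly on $\mathcal X_n$, and $\mathbb P(X_0\in\mathcal X_n)\to1$. ∎

For binary classification with $0<\mathbb P(Y=1\mid X)<1$, every $s\to\infty$ with $s=o(n/(\log n)^{p-1})$ is allowed. For bounded $\mu$ and Gaussian errors, one may take $s=n/(\log n)^\gamma$ for any $\gamma>p-1$. Under Assumption 1 alone, every $s=n^\beta$ with $0<\beta<1$ is allowed.

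## 5 Conclusion and Outlook

For fully grown trees, Hájek dominance at most test points follows from the geometry of the partition. The ordinary jackknife is therefore valid without honesty, up to an exact subsample threshold.

Three questions remain open here. The threshold is exact for the class of all rules, and CART itself may tolerate larger subsamples. Our proof uses interpolation, so it does not cover leaves that average different responses. Finally, inference for $\mu(x)$ requires control of the bias $\theta_s(x)-\mu(x)$, which must depend on the splitting criterion.

## Appendix A Geometry of Tree Partitions

### A.1 Notation

Throughout, $s$ is large. For a box $R$, write $\lambda R$ for its concentric dilation by $\lambda$. For $b\in\mathbb N_0^p$ put $|b|=\sum_jb_j$. A *cell of shape $b$* is a dyadic box in $[0,1]^p$ with sides $2^{-b_j}$.

A leaf $R_k$ with sides $w_1,\dots,w_p$ has *shape* $b_k$, defined by $2^{-b_{k,j}}\le w_j<2^{1-b_{k,j}}$. Let $Q_k$ be the cell of shape $b_k$ that contains $X_k$. Then
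$$|Q_k|\le|R_k|<2^p|Q_k|,\qquad R_k\subset5Q_k .$$
In particular, at most $5^p$ leaves share a cell.

For a cell $Q$ put $d(Q)=\big(\log_2\frac1{s|Q|}\big)_+$. Call $Q$ *admissible* if $|Q|\ge s^{-3}$. The symbol $\sum'$ denotes a sum over the leaves whose cell is admissible.

### A.2 Deterministic Lemmas

**Lemma A.1 (Pieces).** *Let $0<V\le1$. Every tree has a family of at most $9/V$ pieces such that each leaf of volume at most $V$ lies in one of them. A piece is either a node $A$ with $|A|\le V$, or a difference $A\setminus A'$ of nested nodes with $|A\setminus A'|\le V$.*

*Proof.* If $V=1$, take the root. Otherwise call a node heavy if its volume exceeds $V$. Fewer than $1/V$ heavy nodes have no heavy child. The heavy nodes therefore form fewer than $2/V$ paths, in which every node but the last has exactly one heavy child.

Cut each path into segments. From the top node $A$, descend to the last node $A'$ of the path with $|A\setminus A'|\le V$. If the path continues, start the next segment at its next node. The differences between consecutive top nodes of a path have volume above $V$, and all such differences are disjoint. Hence there are at most $3/V$ segments. For each segment, take as pieces $A\setminus A'$ and the children of $A'$ that are not heavy. ∎

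In a piece $A\setminus A'$, call the path from $A$ to $A'$ the *spine*. The piece is the union of $2p$ slabs, each being the part of $A$ beyond one face of $A'$. Every leaf of the piece lies in a *side node* cut off from the spine in some direction $j_0$. That side node lies in a slab of direction $j_0$, which we call the leaf's *container*. A piece that is a node is its own container. Thus there are at most $18p/V$ containers, and each is a box of volume at most $V$.

Fix a shape $b$ with $|b|=m$. For $l=0,\dots,m$, the cells of shape $((b_j-l)_+)_j$ form level $l$ of a tree $\mathbb D_b$, ordered by inclusion. Its root is the cube, at level $m$, and each vertex has at most $2^p$ children. Let $\mathcal T_b^l$ consist of the vertices at levels $l,\dots,m$ that contain $Q_k$ for some leaf of shape $b$.

**Lemma A.2 (Leaves of Equal Shape Cluster).** *For every tree and $0\le l\le m$,*
$$\sum_{|b|=m}\#\mathcal T_b^l\le C(1+l)^p\,2^{m-l}.$$

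*Proof.* It suffices to prove this bound for the vertices at level $l$ alone, and then sum over levels. Apply Lemma A.1 with $V=\min(1,2^{p+l-m})$. The leaves with $|b_k|=m$ lie in at most $C2^{m-l}$ containers.

Such a leaf has volume at least $2^{-m}$, so each side of its container lies between $w_j$ and $2^{p+l}w_j$. Hence at most $(p+l+1)^p$ shapes occur in one container. For each of these shapes, the container meets at most $C$ cells of level $l$. ∎

### A.3 A Maximal Inequality over All Trees

The next lemma says that local statistics at the leaves of any tree have bounded empirical moments, as they would at cells fixed in advance.

**Lemma A.3 (Local Statistics at Leaves).** *Let $\Delta\ge2$ and $\beta\ge1$. For each admissible cell $Q$, let $F(Q)$ be a real function of the observations whose covariates lie in a deterministic set $\mathcal N(Q)$. Assume that:*

1. *each $\mathcal N(Q)$ meets $\mathcal N(Q')$ for at most $\Delta$ cells $Q'$ of the same shape;*
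2. *$\mathbb Ee^{F(Q)}\le1$ when the sample is replaced by a Poisson process of intensity $sP$.*

*Then, on an event of probability at least $1-s^{-3}$ determined by the values $F(Q)$, every fully grown tree satisfies*
$$F(Q_k)\le C\log\Delta+C\,d(Q_k)+\xi_k,\qquad\xi_k\ge0,\qquad{\sum_k}'\xi_k^\beta\le Cs .$$
*The constants and the required size of $s$ do not depend on $F$ or $\Delta$.*

*Proof.* Work first with the Poisson process. Fix an admissible shape $b$, a level $l\le|b|$, and a rooted subtree $\mathcal T$ of $\mathbb D_b$ that uses only levels $\ge l$. Let $S(\mathcal T)$ be the sum of $(F(Q)-pl)_+$ over the cells of shape $b$ below the level-$l$ vertices of $\mathcal T$. There are at most $2^{pl}\#\mathcal T$ such cells.

Color these cells with $\Delta$ colors so that cells of one color have disjoint sets $\mathcal N(Q)$. Within a color the terms are independent, and $\mathbb Ee^{(F(Q)-pl)_+}\le1+e^{-pl}$. Hölder's inequality gives
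$$\mathbb Ee^{S(\mathcal T)/\Delta}\le e^{\#\mathcal T}.$$

There are at most $2^{2^pv}$ rooted subtrees with $v$ vertices, and at most $s^3$ cells of each admissible shape. By Markov's inequality and a union bound, with probability at least $1-s^{-4}$,
$$S(\mathcal T)\le C\Delta(\#\mathcal T+\log s)\ \text{ for all }b,l,\mathcal T,\qquad\max_QF(Q)\le8\log s. \tag{A.1}$$
The Poisson process has exactly $s$ points with probability at least $1/(3\sqrt s)$. So (A.1) holds for the actual sample with probability at least $1-s^{-3}$.

Assume (A.1). If $\Delta>\sqrt s$, the conclusion holds with $\xi_k=0$, so let $\Delta\le\sqrt s$. Take $\mathcal T=\mathcal T_b^l$ and use Lemma A.2. For $m\le3\log_2s$ and every $l\ge0$,
$$\sum_{k:|b_k|=m}(F(Q_k)-pl)_+\le C\Delta\big(2^{m-l/2}+(\log s)^p\big). \tag{A.2}$$
For $l>m$ this follows by monotonicity from the case $l=m$ of Lemma A.2.

Put $l_m=\lceil2\log_2\Delta+4(m-\log_2s)_+\rceil$, and $\xi_k=(F(Q_k)-pl_m)_+$ when $|b_k|=m$. Then $\Delta2^{m-l_m/2}\le s2^{-|m-\log_2s|}$. We also have
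$$\xi_k^\beta\le C\sum_{i\ge0}(1+i)^{\beta-1}(\xi_k-pi)_+,$$
and only terms with $i\le8\log s$ are nonzero. By (A.2),
$$\sum_{k:|b_k|=m}\xi_k^\beta\le Cs\,2^{-|m-\log_2s|}+\sqrt s(\log s)^C .$$
Summing over $m$ completes the proof. ∎

**Lemma A.4 (Volumes and Counts).** *Let $\nu_k$ be the number of sample points in $7Q_k$, and let $\beta\ge1$. On an event of probability at least $1-2s^{-3}$ determined by the covariates, every fully grown tree satisfies*
$$\sum_k(s|R_k|)^\beta+{\sum_k}'\nu_k^\beta\le Cs .$$

*Proof.* For $Q$ of shape $b$, let $I(Q)$ indicate that some cell of shape $(b_j+2)_j$ inside $5Q$ holds no sample point. Put $F(Q)=4^{-p}f_-s|Q|I(Q)-C$. Lemma A.3 applies with bounded $\Delta$. A leaf contains several such cells and only one sample point, so $I(Q_k)=1$. Since $d(Q_k)=0$ when $s|Q_k|\ge1$, the first bound follows.

For the second bound, let $F(Q)$ be $1+d(Q)/2$ times the number of points in $7Q$, minus $C(1+s|Q|)$. Condition 2 holds because $s|Q|e^{d(Q)/2}\le1+s|Q|$. Lemma A.3 then gives $\nu_k\le C(1+s|R_k|+\xi_k)$. ∎

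### A.4 Most Leaves Are Regular

The midpoint convention is used only in this subsection.

**Lemma A.5 (Few Small Leaves).** *For small $\delta>0$, with probability at least $1-e^{-s}$, every fully grown tree has at most $Cs/\log(1/\delta)$ leaves of volume below $\delta/s$.*

*Proof.* Form a box $O_k$ by moving each face of $R_k$ outward to the far pin of the split that created it. Faces on the boundary of the cube stay fixed. The two pins are equally far from the cut, and $X_k$ is at least that far from it. So each face moves by at most its distance from $X_k$, and $|O_k|\le2^p|R_k|$. The box $O_k$ is determined by at most $2p$ observations other than $k$.

Let $I$ index the small leaves, and join each $k\in I$ to those of its far pins that lie in $I$. This graph has at most $2p\,\#I$ edges. By Turán's theorem it has an independent set of size at least $\#I/(4p+1)$.

Let $I'$ be any independent set, and delete its observations. Record the binary tree, its split coordinates, and which leaves lost their observation. There are at most $(8p)^s$ records. A record gives the number of survivors in each node. It therefore determines, recursively, which survivors lie in each node. A surviving pin is the extreme survivor of its child node. Hence the record and the survivors determine $\bigcup_{k\in I'}O_k$. This set has volume at most $2^p\delta$ and contains every deleted point.

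Condition on the survivors, and sum over records and over index sets $I'$ of size $m$. The probability that some tree has an independent set of size $m$ is at most $(16p)^s(2^pf_+\delta)^m$. This is below $e^{-s}$ once $m\ge Cs/\log(1/\delta)$. ∎

Call a leaf *$\delta$-regular* if $|R_k|\ge\delta/s$ and its *collar* $(1+2\delta)R_k\setminus(1-2\delta)R_k$ contains no sample point. Let $\alpha_s(\delta)$ be the expectation of the largest fraction of irregular leaves over all fully grown trees.

**Lemma A.6 (Empty Collars).** $\displaystyle\lim_{\delta\to0}\limsup_{s\to\infty}\alpha_s(\delta)=0$.

*Proof.* Fix large $M_1\le M_2\le M_3$ and $\delta\le1/M_3$, and put $J=M_1M_2$. Call a leaf *normal* if $1/M_1\le s|R_k|\le M_1$. By Lemma A.5 and $\sum_k|R_k|=1$, with probability tending to one all but $Cs/\log M_1$ leaves are normal. Take the pieces of Lemma A.1 with $V=M_2/s$. Each side of the container of a normal leaf is at most $J$ times the corresponding side of the leaf.

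*Step 1: Coincidences are rare.* Call a cell $Q$ of shape $b$ *$(\Lambda,\vartheta)$-crowded* if, for some $j$, two sample points in $\Lambda Q$ have $j$th coordinates within $\vartheta2^{-b_j}$. For $s|Q|\le M_1$, this has Poisson probability at most $\pi=CM_1^2\Lambda^{2p}\vartheta$.

Apply Lemma A.3 with $F(Q)=\log(1/\pi)\mathbf 1\{Q\text{ is crowded}\}-\log2$ for these cells, and $F=0$ for the others. Suppose $\vartheta$ is small enough in terms of $\Lambda$ and $M_1$. Then, with probability tending to one, at most $Cs/\log(1/\vartheta)$ normal leaves have a crowded cell. We use two choices of $(\Lambda,\vartheta)$:
$$\text{type I: }(CJ,\ 8J/M_3),\qquad\text{type II: }(CJM_3,\ 4\delta).$$

*Step 2: A point in a collar forces a short gap.* Let $z$ be a sample point in the collar of a normal leaf $R_k$ with sides $w_j$. We claim that $z$ is within $\delta w_j$ of the plane of a face of $R_k$, of direction $j$, with the following property. Either the face lies on the boundary of the cube, or both pins of the split that created it are within $\delta w_j$ of that plane.

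If $z=X_k$, take a face within $\delta w_j$ of $z$. The pins are no farther from its plane than $z$ is. Otherwise let $j$ be the direction of the split that separates $z$ from $X_k$, and take the face of $R_k$ in direction $j$ toward $z$. It was created by that split or a later one. In both cases the $j$th coordinate of its far pin lies between the plane and $z_j$. The near pin is equally close to the plane, which proves the claim.

*Step 3: Locating the gap.* Let $A$ be the top node of the leaf's piece and $\Gamma$ its container. We show that either $Q_k$ is crowded of type II, or
$$z\text{ is within }2Jw_j/M_3\text{ of a face plane of }A\text{ of direction }j. \tag{A.3}$$
If the face lies on the boundary of $A$, then (A.3) holds. Otherwise its pins lie in $A$, and their $j$th coordinates differ by at most $4\delta2^{-b_{k,j}}$. If $|A|\le M_3V$, then $A\subset CJM_3Q_k$, so $Q_k$ is crowded of type II.

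If $|A|>M_3V$, the piece is a difference of nodes and $\Gamma$ is a slab of some direction $j_0$. It has the same extent as $A$ in every other direction. There are three cases.

- If $j=j_0$, both pins lie in $(1+2\delta)\Gamma\subset CJQ_k$, which gives type II.
- If the split occurs inside the leaf's side node, both pins lie in $\Gamma$, which again gives type II.
- Otherwise the split is on the spine and $j\ne j_0$. Its plane lies in a slab of direction $j$. That slab has thickness at most $(V/|A|)Jw_j\le Jw_j/M_3$, which gives (A.3).

*Step 4: Counting.* Group the normal leaves satisfying (A.3) by container, shape and face plane of $A$. There are at most $C(s/M_2)(\log J)^p$ groups. If two different points $z$ occur in one group, every leaf of the group has a cell crowded of type I. If only one point occurs, the group has at most $C$ leaves, because they are disjoint, of equal shape and adjacent to that point.

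Therefore, for $M_3$ large in terms of $J$, and $\delta$ small in terms of $M_3$,
$$\limsup_s\alpha_s(\delta)\le\frac C{\log M_1}+\frac{C(\log J)^p}{M_2}+\frac C{\log(M_3/(8J))}+\frac C{\log(1/(4\delta))} .$$
Let $\delta\to0$, and then let $M_3$, $M_2$ and $M_1$ tend to infinity in that order. ∎

## Appendix B The First Projection

### B.1 Notation

Fix a measurable set $E\subset[0,1]^p$ and an integer $L\ge1$. Let $\mathcal A=\{a\in\mathbb N_0^p:|a|=L\}$, and let $B_a(u)$ be the cell of shape $a$ containing $u$. Define
$$\kappa_a(u,R)=2^L\,|E\cap B_a(u)\cap R|\in[0,1],\qquad\rho(a,b)=\sum_j(b_j-a_j)_+ .$$
The *overhang* $\rho(a,b)$ measures how far a cell of shape $a$ sticks out of a box of shape $b$.

### B.2 Preliminary Lemmas

**Lemma B.1 (Core of a Set).** *For $\lambda\in(0,1)$ there is $E^*\subset E$ with $|E\setminus E^*|\le p\lambda$ such that $|E\cap B|\ge\lambda^p|B|$ for every cell $B$ that meets $E^*$.*

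*Proof.* Put $E_0=E$. Obtain $E_j$ from $E_{j-1}$ by removing each point that lies on a dyadic segment of direction $j$ in which $E_{j-1}$ has density at most $\lambda$. On each line the maximal such segments are disjoint, so $|E_{j-1}\setminus E_j|\le\lambda$.

By induction on $j$, if $u\in E_j\cap B$, then $E$ has density at least $\lambda^j$ in the section of $B$ through $u$ along the first $j$ directions. Take $E^*=E_p$. ∎

Let $\chi(Z)$ satisfy $|\chi|\le1$ and $\mathbb E[\chi\mid X]=0$. For $\rho\ge1$ and a cell $Q$ of shape $b$, let $G_\rho(Q)$ be the average of
$$\sup_{\text{boxes }R\subset5Q}\Big|\sum_i\chi(Z_i)\,\kappa_a(X_i,R)\Big|$$
over the $a\in\mathcal A$ with $\rho(a,b)=\rho$. Set $G_\rho(Q)=0$ if there are none.

**Lemma B.2 (Cancellation in Overhanging Cells).** *For each $\rho\ge1$, with probability at least $1-3s^{-3}$, every fully grown tree satisfies*
$${\sum_k}'G_\rho(Q_k)^2\le Cs\,\rho^22^{-\rho}.$$
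*The bound is uniform in $E$, $L$, $\rho$ and $\chi$.*

*Proof.* Fix $a$ and $Q$. For measurable $R\subset5Q$ we have $\kappa_a(u,R)\le5^p2^{-\rho}$ and $\int\kappa_a(u,R)\,du\le|R|$.

Place a grid on $5Q$ with $2^\rho$ steps per side. Every box $R\subset5Q$ lies in a smallest grid box $R'$, and there are at most $4^{p\rho}$ grid boxes. The set $R'\setminus R$ lies in the outermost grid layer $R''$ of $R'$, and $|R''|\le C2^{-\rho}|Q|$. So the supremum is at most the largest of the sums $\sum_i\varphi(Z_i)$, where
$$\varphi(Z)=\pm\chi(Z)\kappa_a(X,R')+\kappa_a(X,R'').$$
Each such function satisfies $|\varphi|\le2\cdot5^p2^{-\rho}$, and both $\mathbb E\varphi$ and $\mathbb E\varphi^2$ are at most $C2^{-\rho}|Q|$.

Put $d=d(Q)$ and $y=(1+d)2^{\rho/2}/(8\cdot5^p)$. For the Poisson process,
$$\log\mathbb Ee^{y\sum_i\varphi(Z_i)}=s\,\mathbb E(e^{y\varphi}-1)\le Cs|Q|(1+d)^2e^{d/4}\le C(1+s|Q|).$$
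Sum over the functions $\varphi$, and apply Jensen's inequality to the average over $a$. It follows that $F(Q)=yG_\rho(Q)-C(\rho+s|Q|)$ satisfies $\mathbb Ee^{F(Q)}\le1$.

This variable depends only on the points in $(5+2^{\rho+1})Q$, so Lemma A.3 applies with $\log\Delta\le C\rho$. Dividing its conclusion by $y$ gives
$$G_\rho(Q_k)\le C2^{-\rho/2}(\rho+s|R_k|+\xi_k).$$
Take $\beta=2$ in Lemmas A.3 and A.4. ∎

### B.3 Proof of Theorem 3.1

**Step 1: Bound the moments.** We have $\int\mathbb E|h_s(x)|^{q'}dx=\mathbb E\sum_k|Y_k|^{q'}|R_k|$. On the event of Lemma A.4 with $\beta=q/(q-q')$, Hölder's inequality bounds this by $C$. The complement is determined by the covariates, so by Assumption 1 it contributes at most $Cs\cdot s^{-3}$. Markov's inequality gives the moment bound outside a set of measure $\eta/2$.

For the projection it suffices to prove the following, for large $s$ and uniformly over rules and sets $E$:
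$$|E|\ge\eta/2\quad\Longrightarrow\quad\int_Es\zeta_s^1(x)\,dx\ge c_\eta(\log s)^{-(p-1)} . \tag{B.1}$$
Indeed, the set where $s\zeta_s^1<c_\eta(\log s)^{-(p-1)}$ must then have measure below $\eta/2$.

**Step 2: Choose a test statistic.** Put $g(Z)=\mathbf 1\{\varepsilon>0\}-\mathbb P(\varepsilon>0\mid X)$. Then
$$|g|\le1,\qquad\mathbb E[g\mid X]=0,\qquad g\varepsilon\ge0,\qquad\mathbb E[g\varepsilon\mid X]=\mathbb E[\varepsilon_+\mid X]>0 .$$
Let $L=\lceil\log_2s\rceil+t$, where the positive integer $t$ will depend only on $\eta$ and $P$. Define
$$K(u,x)=2^L\mathbf 1_E(x)\sum_{a\in\mathcal A}\mathbf 1\{x\in B_a(u)\},\qquad T=\mathbb E\Big[g(Z_1)\int K(X_1,x)h_s(x)\,dx\Big].$$
Since $|B_a(u)\cap B_{a'}(u)|=2^{-L-\|a-a'\|_1/2}$, we have $\int K(u,x)^2dx\le C2^LL^{p-1}$. Since $\mathbb E[g\mid X]=0$, we may replace $h_s(x)$ by $h_s^{(1)}(x;Z_1)$ in $T$. By Cauchy–Schwarz,
$$T^2\le C2^t(\log s)^{p-1}\int_Es\zeta_s^1(x)\,dx .$$
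So (B.1) follows once $T$ is bounded below by a positive constant.

**Step 3: Decompose over leaves.** The sum $\sum_k\kappa_a(X_i,R_k)$ depends only on $X_i$. Symmetry and $\mathbb E[g\mid X]=0$ therefore give
$$sT=\mathbb E\sum_k\sum_{a\in\mathcal A}\tau_{k,a},\qquad\tau_{k,a}=\sum_ig(Z_i)\big(Y_k-\mu(X_i)\big)\kappa_a(X_i,R_k).$$

Let $\mathcal G$ be the event on which Lemma A.4 holds with $\beta=2$, and Lemma B.2 holds for all $\rho\le3\log_2s$ with $\chi=g$ and with $\chi=g\mu/(1+\|\mu\|_\infty)$. Then $\mathbb P(\mathcal G^c)\le s^{-2}$. Always $\sum_{k,a}|\tau_{k,a}|\le CsL^{p-1}(1+\max_k|Y_k|)$, so $\mathcal G^c$ contributes $o(s)$.

Leaves with inadmissible cells also contribute $o(s)$, because $\kappa_a(u,R_k)\le2^{L+p}s^{-3}$ for them. From now on we work on $\mathcal G$ and omit these leaves. The remaining overhangs are at most $3\log_2s$.

**Step 4: Bound the positive terms from below.** Fix an integer $r\ge2$, and put $\delta=2^{-r}$ and $\alpha_s=\alpha_s(\delta)$. Call $a$ *deep* for leaf $k$ if $a_j\ge b_{k,j}+r$ for all $j$. Take $E^*$ from Lemma B.1 with $\lambda=\eta/(4p)$, so that $|E^*|\ge\eta/4$.

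Suppose leaf $k$ is $\delta$-regular and $a$ is deep for it. Then $B_a(X_k)\subset R_k$, and $\kappa_a(X_i,R_k)=0$ for $i\ne k$. Hence
$$\tau_{k,a}\ge\lambda^p\,g(Z_k)\varepsilon_k\,\mathbf 1\{X_k\in E^*\}.$$
A regular leaf has $|b_k|\le\log_2s+r+p$. If $t\ge2(pr+r+p)$, at least $ct^{p-1}$ shapes are deep for it.

Let $m_\eta>0$ be the infimum of $\mathbb E[\varepsilon_+\mathbf 1\{X\in E'\}]$ over sets with $|E'|\ge\eta/4$. By Cauchy–Schwarz, the regular leaves with deep shapes contribute at least
$$c\lambda^pt^{p-1}s\big(m_\eta-C\alpha_s^{1/2}-o(1)\big). \tag{B.2}$$

**Step 5: Bound the remaining terms.** Put $e_k=1+(\log_2s-|b_k|)_+$, so that $L-|b_k|+1\le3te_k$. For leaf $k$, the shapes $a\in\mathcal A$ can be counted as follows.

- At most $C(te_k)^{p-1}$ are deep.
- At most $Cr(te_k)^{p-2}$ have overhang zero without being deep.
- At most $C\rho^{p-1}(te_k)^{p-2}$ have overhang $\rho\ge1$.

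For the last count, fix the set of negative coordinates of $a-b_k$. They sum to $-\rho$, and the other coordinates sum to $L-|b_k|+\rho$. This leaves $p-2$ free coordinates, unless all coordinates are negative. In that case there are at most $\rho^{p-1}$ choices.

If the overhang is zero, only points in $7Q_k$ enter $\tau_{k,a}$, so $|\tau_{k,a}|\le C(1+|Y_k|)\nu_k$. The average of $|\tau_{k,a}|$ over the shapes of overhang $\rho\ge1$ is at most $C(1+|Y_k|)$ times the sum of the two versions of $G_\rho(Q_k)$.

Let $v_k=(1+|Y_k|)e_k^{p-1}$. Since $\sum_k2^{e_k}\le2\sum_k(1+s|R_k|)=4s$, Hölder's inequality gives $\mathbb E\sum_kv_k^{q'}\le Cs$. Now use Hölder's inequality with Lemmas A.4 and B.2.

- Deep shapes of irregular leaves contribute at most $Ct^{p-1}s\,\alpha_s^{1/2-1/q'}$ in absolute value.
- The other shapes of overhang zero contribute at most $Crt^{p-2}s$.
- Shapes of positive overhang contribute at most $Ct^{p-2}s\sum_{\rho\ge1}\rho^p2^{-\rho/2}$.

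**Step 6: Conclude.** Combining these bounds with (B.2),
$$T\ge t^{p-1}\Big(c\lambda^pm_\eta-C\alpha_s^{1/2-1/q'}-\frac{Cr}t\Big)-o(1).$$
The constants do not depend on $r$, $t$, $E$ or the rule. For fixed $r$ and $t$, the $o(1)$ term is uniform in $E$ and the rule.

By Lemma A.6, choose $r$ so that the second term in parentheses is eventually below a quarter of the first. Then choose $t$ so that the third term is too. Thus $T$ is bounded below by a positive constant, and (B.1) follows. ∎

## Appendix C The Subsample Threshold

We use two standard facts [5, 7]. Take a symmetric kernel of order $s\le n/2$, and let $W_j$ be the total variance of its Hoeffding terms of order $j$. The order-$j$ part of its complete U-statistic has variance $W_j\binom sj/\binom nj$. The expected jackknife variance of that part is $j(n-1)/(n-j)$ times as large. Different orders are orthogonal, so
$$\operatorname{Var}U\le\sum_jW_j(s/n)^j,\qquad\mathbb E\hat\sigma_{JK}^2\le\sum_j2jW_j(s/n)^j. \tag{C.1}$$
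Also, $\hat\sigma_{JK}$ is a norm of the vector of leave-one-out differences, so it obeys the triangle inequality.

### C.1 Proof of Theorem 3.2

In case 2, choose $q'\in(2,q)$ with $\gamma>(p-1)q'/(q'-2)$. In case 1, choose any $q'\in(2,q)$. Let $x=x_n$ lie outside the exceptional set of Theorem 3.1. Write $W=s\zeta_s^1(x)$, $M=\mathbb Eh_s(x)^2$ and $h_i=h_s^{(1)}(x;Z_i)$. Then
$$\frac{sM}{nW}\to0,\qquad\frac{nM}{NW}\to0. \tag{C.2}$$
The first limit implies (2.1).

The $h_i$ satisfy Lindeberg's condition. In case 1 they are bounded and $n\zeta_s^1\to\infty$.

In case 2, consider the map $h\mapsto(\mathbb E[h\mid Z_i]-\mathbb Eh)_{i\le s}$, with counting measure on $i$. It has norm at most $1$ on $L^2$ and at most $2$ on $L^\infty$. Riesz–Thorin interpolation gives $s\,\mathbb E|h_1|^{q'}\le C\,\mathbb E|h_s(x)|^{q'}$. The Lyapunov ratio is therefore
$$\frac{n\,\mathbb E|h_1|^{q'}}{(n\zeta_s^1)^{q'/2}}=O\Big((s/n)^{q'/2-1}(\log s)^{(p-1)q'/2}\Big)\to0 .$$

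These limits persist if $\eta=\eta_n\to0$ slowly enough, which defines the sets $\mathcal X_n$.

**Infinite forests.** The linear part $(s/n)\sum_ih_i$ has variance $sW/n$. Its jackknife variance is $\frac{s^2}{n(n-1)}\sum_i(h_i-\bar h)^2$. Lindeberg's condition gives asymptotic normality of the linear part, and also $\sum_i(h_i-\bar h)^2/(n\zeta_s^1)\to1$ in probability.

By (C.1), the remainder has variance and expected jackknife variance at most $4(s/n)^2M=o(sW/n)$. This proves the theorem for $N=\infty$.

**Finite forests.** The finite and infinite forests differ by at most $M/N=o(sW/n)$ in mean square.

Let $N_i$ count the trees that contain observation $i$. It is Binomial$(N,\pi)$ with $\pi=s/n\le1/2$. If $0<N_i<N$, then $U_{-i}-U$ equals $N_i/N$ times the difference between the mean of the trees omitting $i$ and the mean of those containing $i$. For the infinite forest, it equals $\pi$ times the difference of the corresponding conditional expectations given the data.

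Condition on the data and on $N_i$. The mean squared difference of these two quantities is at most
$$4M\,\mathbb E\Big(\frac{N_i}N-\pi\Big)^2+M\,\mathbb E\Big[\frac{N_i\mathbf 1\{N_i<N\}}{N(N-N_i)}\Big]\le\frac{8M\pi}N .$$
The first term also covers $N_i\in\{0,N\}$. For the second we used $\mathbb E[N_i/(N-N_i+1)]\le\pi/(1-\pi)$. The sum over $i$ is at most $8sM/N$, which is $o(sW/n)$ by (C.2). The triangle inequality completes the proof. ∎

### C.2 Proof of Theorem 3.3

The rule spreads its leaves evenly over shapes, which makes the first projection small. It then uses the last cuts to create a quadratic term.

**Step 1: Define the rule.** Let $m=\lfloor\log_2s\rfloor-1$, and draw $a$ uniformly from $\{a\in\mathbb N_0^p:|a|=m\}$. For $j=1,\dots,p$ in turn, cut every current node along coordinate $j$ into $2^{a_j}$ groups whose sizes are as equal as possible. Each resulting box $A$ holds $n_A\in\{2,3,4\}$ points.

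Finish each box by cutting only along coordinate 1, or only along coordinate 2. Let $h'(x)$ and $h''(x)$ be the two resulting predictions. On $A$ write
$$\frac{h'(x)-h''(x)}2=\sum_{i:X_i\in A}D_i(x)Y_i,$$
where the $D_i$ do not depend on the responses and $\sum_i|D_i|\le1$. Let $\bar D_i$ be the average of $D_i$ over $A$. Put
$$\psi=\tfrac12\Big(\cos\Big(s^{-1/2}\sum_{i\le s}Y_i\Big)-\cos^s(s^{-1/2})\Big).$$
Choose coordinate 1 in $A$ with probability $(1+\psi\sum_i\bar D_iY_i)/2$.

Averaged over the seed, the kernel is $\ell+\psi\phi+\psi\phi_2$. Here
$$\ell=\mathbb E_\omega\frac{h'+h''}2,\qquad\phi=\mathbb E_\omega\sum_iD_i\bar D_i,\qquad\phi_2=\mathbb E_\omega\sum_{i\ne i'}D_i\bar D_{i'}Y_iY_{i'},$$
with sums over the points in the box containing $x$. The function $\phi$ depends only on the covariates, and $|\phi|\le1$. Let $\bar\phi(x)=\mathbb E\phi$.

**Step 2: The linear term is small.** We have $\ell=\sum_i\pi_iY_i$, where the weights $\pi_i\ge0$ depend on the covariates and sum to one. Let $A$ and $A'$ be the boxes containing $X_1$ under independent draws $a$ and $a'$. Then $\int\operatorname{Var}\ell\,dx\le s\,\mathbb E|A\cap A'|$.

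Suppose the node containing $X_1$ at stage $j$ has $n'$ points. Their $j$th coordinates are independent and uniform. The side $w_j$ of $A$ is at most a sum of $n'2^{-a_j}+2$ consecutive spacings, and the rank of $X_1$ is independent of the spacings. So $\mathbb E[(2^{a_j}w_j)^p\mid a]\le C$. Hölder's inequality gives $\mathbb E[|A\cap A'|\mid a,a']\le C2^{-m-\|a-a'\|_1/2}$. Averaging over $a$ and $a'$,
$$\int\operatorname{Var}\ell\,dx\le C(\log s)^{-(p-1)}. \tag{C.3}$$

**Step 3: The quadratic coefficient is not small.** We have $\int\bar\phi\,dx=\mathbb E\sum_A|A|\sum_i\bar D_i^2$. Here $2\bar D_i=u_i'-u_i''$, where $u_i'$ and $u_i''$ are the shares of $A$ given to point $i$ by the two finishes.

Call the first-stage nodes strips. Condition on $a$, the strip memberships, the unordered set of first coordinates, and all other coordinates. This fixes the boxes and the $u_i''$. Within each strip the first coordinates are assigned by a uniform permutation. So $u_i'$ has conditional mean $1/n_A$, and $\sum_i(u_i'-u_i'')^2$ has conditional mean at least that of $\sum_i(u_i'-1/n_A)^2$.

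The last sum is at least $1/64$ if two points of $A$ lie in the left eighth of its strip. With probability tending to one, $a_1\le m-\sqrt m$, so every strip has at least $2^{\sqrt m}$ points. By concentration of sums of spacings, with probability tending to one every strip then has at least a sixteenth of its points in its left eighth. Hence $\liminf\int\bar\phi\,dx>0$.

Together with (C.3), this yields sets $\mathcal X_n$ with $\liminf|\mathcal X_n|>0$ on which
$$\bar\phi(x)\ge c,\qquad\operatorname{Var}\ell\le C(\log s)^{-(p-1)} .$$

**Step 4: Expand the forest.** Fix $x_n\in\mathcal X_n$. In the expansion of $\psi$ in products of the signs $Y_i$, only even degrees $\ge2$ occur. The quadratic part is
$$\psi_2=-\frac{\kappa_s}s\sum_{i<i'}Y_iY_{i'},\qquad\kappa_s\to\tfrac12e^{-1/2}.$$
The quartic coefficients are $O(s^{-2})$.

It follows that the part of $\psi Y_iY_{i'}$ of degree at most two has squared norm $O(1/s)$. The same holds for $\psi\phi_2$, because the coefficients of $\phi_2$ have absolute sum at most one. Also $\operatorname{Var}\mathbb E[\phi\mid X_1,X_2]\le2/s$, because $\phi$ is symmetric.

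Subtract from the kernel its mean, the first-order part of $\ell$, and $\bar\phi\psi_2$. By the bounds just given, what remains has $W_1=O(1/s)$, $W_2=o(1)$ and $\sum_jW_j=O(1)$. Put $G_n=n^{-1/2}\sum_{i\le n}Y_i$. Then
$$U-\theta_s=H_n+\tau_n(1-G_n^2)+\mathcal R_n,\qquad\tau_n=\frac{\bar\phi\,\kappa_s(s-1)}{2(n-1)}\asymp\frac sn .$$
Here $H_n$ is the Hájek term of $\ell$, and $\operatorname{Var}H_n\le C(s/n)(\log s)^{-(p-1)}$. We are assuming $n/s=O((\log s)^{p-1})$. So, by (C.1), the variance and the expected jackknife variance of $\mathcal R_n$ are $o(\tau_n^2)$. Moreover $\sigma_n=O(\tau_n)$.

**Step 5: Evaluate the jackknife.** The $i$th leave-one-out difference of the quadratic term is
$$\frac{2\tau_n\sqrt n\,G_n(Y_i-\bar Y)}{n-2}.$$
Project the vector of leave-one-out differences of $U$ on the unit vector $(Y_i/\sqrt n)_i$. The quadratic term gives $2\tau_nG_n+o_{\mathbb P}(\tau_n)$, and $\mathcal R_n$ gives $o_{\mathbb P}(\tau_n)$. The first projection of $\ell$ has mean absolute value $\mathbb E\pi_1=1/s$, so $H_n$ gives $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\tau_n)$. Hence
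$$\hat\sigma_{JK}\ge\tau_n\big(2|G_n|-o_{\mathbb P}(1)\big).$$
Since $G_n\rightsquigarrow G$ and $\sigma_n=O(\tau_n)$, the first assertion follows.

If $s(\log s)^{p-1}/n\to\infty$, then $H_n$ also has variance and expected jackknife variance $o(\tau_n^2)$. In that case
$$U-\theta_s=\tau_n\big(1-G_n^2+o_{\mathbb P}(1)\big),\qquad\hat\sigma_{JK}=\tau_n\big(2|G_n|+o_{\mathbb P}(1)\big),$$
which gives the second assertion. ∎

For this rule, (C.3) and Step 4 give $\int s\zeta_s^1(x)\,dx\le C(\log s)^{-(p-1)}$. So the order in Theorem 3.1 cannot be improved.
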